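\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent\textbf{STEP #1}:}

\title{Sharp Accuracy Limits for Waiting Time and Overlap Approximations in Overloaded $M/G/c+M$ Queues: A Shot Noise Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the fluid and digamma approximations of Ko, Pender and Xu for the waiting time and the mean number of overlaps of a virtual customer can be improved in overload. We consider $c\to\infty$ servers, Poisson arrivals at a fixed load above one, exponential patience, and any service distribution with a density and finite moments of all orders. Up to a total variation error $e^{-cI+o(c)}$, the steady state waiting time is an affine function of the logarithm of a sum of $c$ independent shot noises. The rate $I$ is explicit. It is also the exact decay rate of the probability of no wait, so no approximation without an atom at zero can do better. The representation gives exponentially accurate analogues of the digamma and trigamma formulas. It also yields a lower bound. An approximation of the mean number of overlaps that sees the service distribution only through its mean and $k$ further continuous statistics, chosen independently of $c$, cannot have error $o(c^{-k})$ for every distribution. Using $k$ values of the Laplace transform gives error $O(c^{-k})$, while finitely many moments do not even give $o(1)$.
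\end{abstract}

\section{Introduction}

How much does a manager need to know about a crowded service system in order to predict how many people each visitor will meet there? This number governs the work of contact tracing, and it has become a performance measure in its own right. Kang et al.\ \cite{kang} connect overlapping visits to transmission risk. Palomo and Pender \cite{palomo} find the distribution of the number of overlaps in the infinite server queue, and Boxma \cite{boxma} treats several queues with finitely many servers. Ko, Pender and Xu \cite{kpx} add abandonment. They derive the fluid limit of the mean number of overlaps in the Erlang-A queue, and they approximate the mean and variance of the waiting time with the digamma and trigamma functions. In their simulations the digamma formula beats the fluid formula. They give no error estimates, and they propose general service distributions as a topic for future work.

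With exponential service, the steady state waiting time has a classical exact distribution \cite{baccelli}. Its asymptotics in overload are studied by Zeltyn and Mandelbaum \cite{zeltyn}, and the accuracy of the fluid model by Bassamboo and Randhawa \cite{bassamboo}. Much less is known for other service distributions. The fluid model of Whitt \cite{whitt} has an equilibrium that depends only on the mean service time. Atar et al.\ \cite{akkr} prove that steady states converge to it under conditions on the hazard rate. Gaussian process limits in overload are obtained by Dai et al.\ \cite{dht} and Aras et al.\ \cite{aras}. He \cite{he} derives explicit two-moment formulas by letting the mean patience grow with the number of servers. In the Halfin-Whitt regime, Goldberg et al.\ \cite{gml} show that two moments do not determine the tail exponent of the $M/H_2/c+M$ queue.

These limit theorems for general service do not tell us whether the digamma formula has a counterpart beyond the Erlang-A queue, how accurate a counterpart could be, or how much information about the service distribution it would need. Our paper answers these three questions in overload. The digamma and trigamma functions are the mean and variance of the logarithm of a gamma random variable. We show that for general service this gamma variable is replaced by a sum of independent shot noises, one for each server, and that the resulting error is exponentially small. That accuracy is what allows us to prove lower bounds for all other approximations.

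\subsection{Main Contributions of the Paper}

For the $M/G/c+M$ queue at a fixed load above one, with a service distribution that has a density and finite moments of all orders, we prove the following as $c\to\infty$.
\begin{itemize}
\item We identify the steady state up to an exponentially small total variation error. We find the exact exponent of this error and of the probability of no wait (Theorem \ref{thm:main}).
\item We give exponentially accurate formulas for the mean and variance of the waiting time and for the mean number of overlaps. The waiting time formulas extend to time-varying arrival rates when the queue starts in steady state and its fluid limit stays strictly overloaded (Theorem \ref{thm:wait} and Corollary \ref{cor:mean}).
\item We find the sharp lower bound, over service distributions, for the limiting error of the fluid overlap formula. We also show that the digamma formula for the mean wait beats the fluid formula for each of these distributions once $c$ is large (Corollary \ref{cor:lower}).
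\item We show that with $k$ continuous statistics of the service distribution, besides its mean and chosen independently of $c$, the best possible order of error for the mean number of overlaps is exactly $c^{-k}$ (Theorem \ref{thm:width}).
\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:model} describes the model and compares it with a shot noise process. Section \ref{sec:overlap} derives the formulas for waiting times and overlaps, proves the lower bounds, and checks the formulas against published simulations. Section \ref{sec:conc} lists some open questions.

\section{The $M/G/c+M$ Queueing Model}\label{sec:model}

Customers arrive according to a Poisson process of rate $\lambda$ and are served in order of arrival by $c$ servers. A waiting customer abandons after an exponential patience time of rate $\theta$. Service times are i.i.d.\ copies of a variable $S$ with distribution $G\in\G$, where $\G$ is the set of distributions on $(0,\infty)$ with a density, mean $1/\mu$, and finite moments of all orders. Arrivals, patience times and service times are independent. We fix $\mu,\theta>0$ and $\rho>1$, set $\lambda=\rho\mu c$, and write
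\[
m=\frac{\mu}{\theta},\qquad a=\frac{\mu c}{\theta},\qquad b=\frac{\lambda}{\theta}=\rho a,\qquad g_j=\E[e^{-j\theta S}],\qquad z=\frac{1}{1-g_1}-m .
\]
The number $z$ is the peakedness of teletraffic theory \cite{eckberg}. It equals one for exponential service. Constants $C$ and $C_p$, and the constants in $O(\cdot)$, may depend on $G,\mu,\theta,\rho$ but not on $c$. We write $\|\cdot\|$ for the total variation distance, which is at most one.

Let $Q(t)$ be the number in system and $X(t)=(Q(t)-c)^+$ the number waiting. Let $W(t)$ be the waiting time of a virtual customer who arrives at $t$ and never abandons. No customer stays longer than the sum of their patience and service times. The queue is therefore empty whenever a certain $M/G/\infty$ queue is empty, and so it has a unique steady state. We omit $t$ in steady state. A service time is not inspected until service starts, so we may let each server draw from its own i.i.d.\ sequence. An arrival who finds idle servers takes the one with the smallest index.

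We use three standard facts, in which $U(t)=\sum_{n\ge0}G^{*n}(t)$ is the renewal function.
\begin{itemize}
\item[(F1)] We have $\mu t\le U(t)=\mu t+o(t)$. The function $h(t)=\int_{[0,t]}e^{-\theta(t-s)}U(ds)$ is bounded and tends to $m$. The number of renewals in $[0,1]$ has a finite exponential moment \cite{asmussen}.
\item[(F2)] For every $p$, the residual life at time $t$ of a zero-delayed renewal process with distribution $G\in\G$ is within $C_pt^{-p}$ of its equilibrium distribution in total variation \cite[Chapter III]{lindvall}.
\item[(F3)] A bounded continuous solution of $f=f*G$ on $\mathbb{R}$ is constant \cite{choquet}. By smoothing, a nonnegative measure $\Gamma$ with $\sup_x\Gamma[x,x+1]<\infty$ and $\Gamma=\Gamma*G$ is a multiple of Lebesgue measure $\Leb$.
\end{itemize}
The number of service starts, or of completions, at one server in an interval of length $t$ is stochastically bounded by a renewal count with mean $U(t)$. These bounds can be taken independent across servers. Hence, apart from a service specified by an initial condition, the probability that a given server has residual service time above $y$ at a given time is at most
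\begin{equation}\label{eq:H}
H(y)=U(1)\sum_{k\ge0}\PP(S>y+k)\le C_p\,y^{-p}\qquad\text{for every }p .
\end{equation}
The tail of the equilibrium distribution is also at most $H(y)$.

\subsection{Shot Noise Analysis}

It is standard to describe a queue with abandonment by the age of the customer at its front, see for example \cite{liuwhitt}. We measure this age on a scale that makes its dynamics linear. For later use we allow a bounded positive arrival rate $\lambda(\cdot)$, and put
\[
b(t)=\int_{-\infty}^t\lambda(s)e^{-\theta(t-s)}ds ,
\]
which equals $b$ when the rate is constant. Let $\sigma(t)=t$ if a server is idle at $t$. Otherwise let $\sigma(t)$ be the arrival time of the customer who most recently entered service. Define
\[
Y(t)=e^{-\theta(t-\sigma(t))}\,b(\sigma(t)),\qquad Z(t)=(r_1(t),\dots,r_c(t),Y(t)),
\]
where $r_j(t)$ is the residual service time at server $j$, and is zero if that server is idle.

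\begin{lemma}\label{lem:rep}
The process $Z$ is Markov and has the following properties.
\begin{itemize}
\item[(i)] While all servers are busy, $Y'=-\theta Y$ between completions. At a completion at time $t$, an independent unit exponential mark $V$ is drawn. If $Y(t-)+V<b(t)$, then $Y$ jumps by $V$ and the server starts a new service. Otherwise the server becomes idle. While some server is idle, $Y(t)=b(t)$ and arrivals enter service at rate $\lambda(t)$.
\item[(ii)] Given $Z(t)$, the number waiting $X(t)$ is Poisson with mean $b(t)-Y(t)$.
\item[(iii)] For $x\ge0$, we have $\PP(W(t)>x)=\PP\big(Y(t+x)<e^{-\theta x}b(t)\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on the servers' sequences of service times. For $u<t$, the event $\{\sigma(t)\le u\}$ says that at time $t$ every server holds a customer who arrived by $u$. Later arrivals do not affect such customers. Thus $\sigma(t)$ is a stopping time for the Poisson process of arrival and patience times, and the path of $Z$ up to $t$ is known at that stopping time. The same is true just before a completion.

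By the strong Markov property, the arrivals after $\sigma(t)$ form a fresh Poisson process. The waiting customers are exactly those among them who have arrived and not abandoned by $t$. Their arrival times $s\in(\sigma(t),t]$ are therefore Poisson with intensity $\lambda(s)e^{-\theta(t-s)}$. The map $s\mapsto e^{-\theta(t-s)}b(s)$ sends these times to a unit rate Poisson process on $(Y(t),b(t)]$, which proves (ii). At a completion, $Y$ moves to the first point of this process, or to $b(t)$ if there is no point. This proves (i) and the Markov property. Finally, $W(t)>x$ if and only if $\sigma(t+x)<t$, almost surely. This is (iii), because $e^{\theta s}b(s)$ is strictly increasing.
\end{proof}

In steady state, part (iii) says that
\begin{equation}\label{eq:WY}
W\ \overset{d}{=}\ \frac1\theta\log\frac{b}{Y(0)} .
\end{equation}
Now remove the barrier $b(t)$. The \emph{free process} $\tilde Z$ adds the mark $V$ to $\tilde Y$ and starts a new service at every completion. Comparing a queue with one whose servers never idle is a familiar device \cite{gg,he}. Its value here is that $\tilde Z$ does not involve the arrival rate, and that $\tilde Y$ is a sum over independent servers. If $Z$ and $\tilde Z$ start from the same state with all servers busy, and use the same marks and service times, then they agree until a jump of $\tilde Y$ first reaches the barrier. At that moment a server of $Z$ becomes idle.

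Let $\nu$ be the stationary law of $\tilde Z$ that is built from $c$ independent stationary renewal processes. Its last coordinate is distributed as
\[
Y_*=\xi_1+\dots+\xi_c,\qquad \xi_j\ \text{ i.i.d.\ copies of }\ \xi=\sum_{t_i\le0}V_ie^{\theta t_i},
\]
where the $t_i$ are the points of a stationary renewal process with distribution $G$ and the $V_i$ are independent unit exponentials. The next calculation is classical for exponential functionals \cite{bertoin}. The same shot noise is studied in \cite{wang}.

\begin{lemma}\label{lem:mom}
For $n\ge1$ we have $\E[\xi^n]=m\,(n-1)!\prod_{j=1}^{n-1}(1-g_j)^{-1}$. In particular, $\E[Y_*]=a$ and $\Var[Y_*]=az$. For exponential service, $Y_*$ is gamma distributed with shape $a$ and scale one.
\end{lemma}
\begin{proof}
Write $\xi=e^{-\theta A}\xi^+$. Here $A$ is the time since the last renewal, which has the equilibrium distribution, and $\xi^+$ is the value just after that renewal, which is independent of $A$. The moments of $\xi^+$ are finite by Minkowski's inequality, and $\xi^+\overset{d}{=}V+e^{-\theta S}\xi^+$ with independent terms on the right. So $u_n=\E[(\xi^+)^n]/n!$ satisfies $u_n=\sum_{j=0}^ng_ju_j$, which gives $u_n=u_{n-1}/(1-g_n)$. Multiplying by $\E[e^{-n\theta A}]=m(1-g_n)/n$ proves the formula. For exponential service it reduces to the gamma moments $m(m+1)\cdots(m+n-1)$.
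\end{proof}

We can now define the exponent in our results:
\begin{equation}\label{eq:I}
M(s)=\E[e^{s\xi}]=1+m\sum_{n\ge1}\frac{s^n}{n}\prod_{j=1}^{n-1}\frac1{1-g_j},\qquad
I(\rho)=\max_{0<s<1}\{s\rho m-\log M(s)\}.
\end{equation}
Since $g_j\to0$, the series converges for $|s|<1$, and it tends to infinity as $s\uparrow1$. The maximum is therefore attained, and it is positive for $\rho>1$. Cram\'er's theorem gives
\begin{equation}\label{eq:cramer}
\PP(Y_*>\rho a)=e^{-cI(\rho)+o(c)} .
\end{equation}
We will also use a \emph{grid argument}. If $\tilde Y$ reaches $\rho a$, then it is at least $\rho a-1$ at the next multiple of $1/(\theta\rho a)$, because it decays no faster than at rate $\theta$. A union bound and Chernoff's bound then give, for the stationary free process,
\begin{equation}\label{eq:hit}
\PP\Big(\sup_{0\le u\le t}\tilde Y(u)\ge\rho a\Big)\le Cc\,(1+t)\,e^{-cI(\rho)} .
\end{equation}

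\subsection{Steady State Analysis}

In this subsection the arrival rate is constant. Equation \eqref{eq:hit} shows that the free process rarely reaches the barrier. This does not yet say anything about the steady state of the queue, because idle periods make the servers dependent, and dependent servers might keep producing idle periods. We have to show that the queue leaves the barrier from every reasonable state.

Let $P_t$ and $\tilde P_t$ be the transition kernels of $Z$ and $\tilde Z$. A state whose last coordinate is $y\le b$ corresponds to a queue with $\sigma(0)=\theta^{-1}\log(y/b)$. If $y>b$, we define $P_t$ by first lowering $y$ to $b$. Let $B_R$ be the set of states in which all residual service times are at most $R$. We begin with the free process.

\begin{lemma}\label{lem:mix}
Let $R\ge1$, and let $\zeta\in B_R$ have all servers busy and last coordinate at most $b$. Then $\|\tilde P_t(\zeta,\cdot)-\nu\|\le C_p\,cR^{-p}$ for all $t\ge4R$ and all $p$.
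\end{lemma}
\begin{proof}
By (F2), we can couple the process with a stationary copy so that all residual times agree at time $2R$, except with probability $C_pcR^{-p}$. Both last coordinates have mean at most $Cc$ by (F1). Use the same service times from then on, and the same marks until $3R$. The absolute difference of the last coordinates at $3R$, on the event that the residual times agree, has mean at most $Cce^{-\theta R}$. The next completion occurs before $4R$ except with probability $H(R)$. Two unit exponentials whose origins differ by $d$ are at total variation distance $1-e^{-d}\le d$. Coupling the marks maximally at this completion therefore merges the two copies, except with probability $Cce^{-\theta R}$.
\end{proof}

The next lemma is related to the fluid convergence results of \cite{akkr}. We prove it directly, since we need arbitrary initial states and make no assumption on the hazard rate.

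\begin{lemma}\label{lem:escape}
Let $R=R_c\to\infty$ and start the queue from any states $\zeta_c\in B_R$. Let $\tau$ be uniform on $[2R,3R]$ and independent of the queue. For every fixed $L$, the probability that no server is idle during $[\tau,\tau+L]$ tends to one.
\end{lemma}
\begin{proof}
Let $K_c$, $D_c$ and $N_c$ be the point measures of service starts, completions and arrivals after time zero, shifted by $-\tau$ and divided by $c$. Put $\ell=\rho\mu$, so that $N_c\to\ell\,\Leb$ in probability. By the renewal bounds above, $(K_c,D_c)$ is tight in the vague topology. It suffices to prove the lemma along a subsequence on which it converges in distribution, say to $(K,D)$. The law of large numbers gives, almost surely,
\begin{equation}\label{eq:cap}
K(s,t)\le U(t-s)\quad\text{and}\quad D(s,t)\le U(t-s)\qquad\text{for all }s<t .
\end{equation}
A shift by $u$ changes the law of $\tau$ by at most $|u|/R$, so $(K,D)$ is stationary.

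\step{1} \emph{We show that $D=K*G$.} Let $f$ be continuous with compact support, and put $\bar f(u)=\E[f(u+S)]$. Let $s_n$ and $S_n$ be the starting time and the length of the $n$th service. For large $c$ the initial services finish before the support of $f(\cdot-\tau)$, so
\[
\int f\,dD_c-\int\bar f\,dK_c=\frac1c\sum_n\big[f(s_n+S_n-\tau)-\bar f(s_n-\tau)\big].
\]
The terms are martingale differences. The function $\bar f$ is continuous, and $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\bar f|<\infty$ because $\E[S]<\infty$. The same holds with $f^2$ in place of $f$. Since $\E[K_c[k,k+1]]\le U(1)$, the right side has variance $O(1/c)$, and the contribution of distant times to $\int\bar f\,dK_c$ is uniformly small in mean. Hence $\int f\,dD=\int\bar f\,dK$. In particular $D$ has a density, so the increments of $D_c$, like those of $N_c$, converge locally uniformly.

\step{2} \emph{We show that $K\le\ell\,\Leb$.} Fix $s<t$. Let $u$ be the first time in $[s,t]$ at which all servers are busy, or $u=t$ if there is none. Every start in $(s,u]$ is an arrival, and in $(u,t]$ there are no more starts than completions. Therefore
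\[
K_c(s,t]\le\sup_{s\le u\le t}\{N_c(s,u]+D_c(u,t]\}.
\]
In the limit, $K(s,t)\le\ell(t-s)+(D-\ell\,\Leb)^+(s,t)$ for all $s<t$, where the superscript denotes the positive part of a signed measure. Thus $K$ has a density, and $\Gamma=(K-\ell\,\Leb)^+$ satisfies
\[
\Gamma\le(D-\ell\,\Leb)^+=\big((K-\ell\,\Leb)*G\big)^+\le\Gamma*G .
\]
The stationary random measures $\Gamma$ and $\Gamma*G$ have the same finite intensity, so they are equal almost surely. By (F3), $\Gamma=\alpha\,\Leb$ for some random $\alpha\ge0$. If $\alpha>0$, then $K=(\ell+\alpha)\Leb$. This contradicts \eqref{eq:cap}, because $U(t)/t\to\mu<\ell$. So $K\le\ell\,\Leb$, and by Step 1 also $D\le\ell\,\Leb$.

\step{3} \emph{We show that $K\le\mu\,\Leb$.} Let $J_c(t)$ be the fraction of servers that are idle at time $\tau+t$. Choose $s<t$ with $1+U(t-s)<\ell(t-s)$. Every arrival enters service while some server is idle. Distinguishing whether or not the current idle period began after $s$, we get
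\[
J_c(t)\le\max\Big\{1+D_c(s,t]-N_c(s,t],\ \sup_{s<u\le t}\big(D_c[u,t]-N_c(u,t]\big)\Big\}.
\]
In the limit the first term is negative by \eqref{eq:cap}, and the second is zero by Step 2. So $J_c(t)\to0$ in probability for each $t$. Since $D_c(s,t]-K_c(s,t]=J_c(t)-J_c(s)$, we obtain $K=D=K*G$. By (F3) and \eqref{eq:cap}, $K$ is a multiple of $\Leb$ with coefficient at most $\mu$.

\step{4} \emph{We conclude.} Choose $d>0$ with $\ell e^{-\theta d}>\mu$. Uniformly in $t\in[0,L]$, the number of customers who arrive in $(\tau+t-d,\tau+t]$ with patience above $d$ is $c\,\ell de^{-\theta d}+o(c)$ in probability. By Step 3, at most $c\mu d+o(c)$ services start in the same interval. So, with probability tending to one, some customer is waiting at every time in $[\tau,\tau+L]$.
\end{proof}

We now extend this window of fixed length to one of exponential length.

\begin{proposition}\label{prop:contract}
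There is $\gamma>0$ with the following property. If $0<\varepsilon<\gamma$, $R=e^{\varepsilon c}$ and $T=7R$, then for all large $c$,
\[
\sup_{\zeta\in B_R}\|P_T(\zeta,\cdot)-\nu\|\le\frac14 .
\]
\end{proposition}
\begin{proof}
Put $\delta=(\rho-1)m/5$ and $h^*=\sup h$. Choose $L$ so large that
\[
\rho me^{-\theta L}\le\delta,\qquad h(t)\le m+\delta\ \text{ for }t\ge L/2,\qquad h^*H(L/2)\le\delta/8 .
\]
Take any states $\zeta_c\in B_R$, and let $\tau$ be as in Lemma \ref{lem:escape}. Let $F$ be the event that at time $\tau$ all servers are busy, no residual time exceeds $R$, and at most $c\delta/h^*$ residual times exceed $L/2$. Lemma \ref{lem:escape}, Equation \eqref{eq:H} and Markov's inequality give $\PP(F^c)\le1/8+o(1)$.

On $F$, start a free process from $Z(\tau)$ with the same marks and service times as $Z$. Given $\tau$ and $Z(\tau)$, we have
\[
\tilde Y(\tau+t)=e^{-\theta t}Y(\tau)+\sum_{j=1}^c\xi_j(t),
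\]
where the $\xi_j(t)$ are independent with means $h(t-r_j(\tau))$, and $h=0$ on the negative axis. For $t\ge L$, the conditional mean of $\tilde Y(\tau+t)$ is therefore at most $\delta c+(m+\delta)c+\delta c$.

Next, $\xi_j(t)\le\sum_{k\ge0}e^{-\theta k}\Xi_k$, where $\Xi_k$ is the sum of the marks of server $j$ in $(\tau+t-k-1,\tau+t-k]$. Each $\Xi_k$ is stochastically bounded by the sum $\Xi$ of the marks of a zero-delayed renewal process on $[0,1]$. By convexity and (F1),
\[
\E[e^{s\xi_j(t)}]\le\E[e^{s\Xi/(1-e^{-\theta})}]<\infty
\]
for a small $s>0$, uniformly in $t$ and $r_j(\tau)$. Chernoff's bound now gives $\gamma>0$, depending only on $G$, $\theta$ and $\delta$, such that on $F$ the conditional probability of $\{\tilde Y(\tau+t)\ge(m+4\delta)c\}$ is at most $e^{-\gamma c}$ for every $t\ge L$.

Since $b=(m+5\delta)c$, the grid argument shows that $\tilde Y$ reaches $b$ during $[\tau+L,T]$ with probability at most $CcTe^{-\gamma c}=o(1)$. By Lemma \ref{lem:escape}, the two processes separate during $[\tau,\tau+L]$ with probability $o(1)$. Thus $Z(T)=\tilde Z(T)$ on $F$, except with probability $o(1)$. Finally $T-\tau\ge4R$, so on $F$ the conditional law of $\tilde Z(T)$ is within $o(1)$ of $\nu$ by Lemma \ref{lem:mix}. The total distance is at most $1/8+o(1)$, and the sequence $\zeta_c$ was arbitrary.
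\end{proof}

We are ready to identify the steady state.

\begin{theorem}\label{thm:main}
Let $G\in\G$ and $\rho>1$, and let $\pi$ be the steady state law of $Z$. With $I(\rho)$ as in \eqref{eq:I}, we have as $c\to\infty$
\[
\|\pi-\nu\|=e^{-cI(\rho)+o(c)}\qquad\text{and}\qquad\PP(W=0)=e^{-cI(\rho)+o(c)} .
\]
Consequently, the total variation distance between $W$ and $\theta^{-1}\log(b/Y_*)$ is $e^{-cI(\rho)+o(c)}$, and no distributions without an atom at zero approximate $W$ with a larger exponent.
\end{theorem}
\begin{proof}
Write $\Delta=\|\pi-\nu\|$, $p_0=\PP(W=0)$ and $I=I(\rho)$. Take $\varepsilon$, $R$ and $T$ as in Proposition \ref{prop:contract}.

\step{1} \emph{Upper bounds.} By the Jordan decomposition, $\pi-\nu=\Delta(\pi'-\nu')$ for probability measures with $\Delta\pi'\le\pi$ and $\Delta\nu'\le\nu$. Both $\pi$ and $\nu$ give the complement of $B_R$ mass at most $cH(R)$. So Proposition \ref{prop:contract} gives
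\[
\|\pi P_T-\nu P_T\|\le\Delta\big(\|\pi'P_T-\nu\|+\|\nu'P_T-\nu\|\big)\le\frac\Delta2+2cH(R).
\]
Coupling the queue with the stationary free process and using \eqref{eq:hit} gives $\|\nu P_T-\nu\|\le CcTe^{-cI}$. Since $\pi P_T=\pi$, it follows that
\[
\Delta\le4cH(R)+CcTe^{-cI}.
\]
By \eqref{eq:H} with $p>I/\varepsilon$, the first term is $o(e^{-cI})$. As $\varepsilon$ is arbitrarily small, $\Delta\le e^{-cI+o(c)}$. No server is idle under $\nu$, so $p_0\le\Delta$.

\step{2} \emph{Lower bounds.} It is enough to bound $p_0$. Start the queue in steady state. If a server is idle at some time in $[0,4R]$, then either a server is idle at $4R$ or an arrival in this interval finds an idle server. Poisson arrivals see time averages, so this has probability at most $(1+4\lambda R)p_0$.

By Step 1, with probability $1-o(1)$ all servers are busy at time zero and $Z(0)\in B_R$. On this event, start a coupled free process from $Z(0)$. If $\tilde Y(4R)>b$, then a server of the queue has become idle. Lemma \ref{lem:mix} therefore gives
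\[
(1+4\lambda R)\,p_0\ge(1-o(1))\big(\PP(Y_*>b)-C_pcR^{-p}\big).
\]
Take $p>I/\varepsilon$, use \eqref{eq:cramer}, and let $\varepsilon\downarrow0$. This gives $p_0\ge e^{-cI+o(c)}$.

The last sentence of the theorem follows from \eqref{eq:WY}, since a distribution without an atom at zero is at distance at least $p_0$ from that of $W$.
\end{proof}

\section{The Number of Overlaps}\label{sec:overlap}

As in \cite{kpx}, a virtual customer who arrives at time $t$ and has an independent service time $S$ overlaps with
\[
O(t)=Q(t)+N(t+W(t)+S)-N(t)
\]
other customers, where $N$ counts arrivals. The wait $W(t)$ is independent of the arrivals after $t$. In steady state this gives
\begin{equation}\label{eq:EO}
\E[O]=\E[Q]+\lambda\E[W]+\frac\lambda\mu .
\end{equation}
The fluid approximation of \cite{kpx} is $\E[O]\approx c\phi$, where
\[
\phi=1+\rho+(\rho-1)m+\rho m\log\rho .
\]
It rests on the fluid waiting time $w=\theta^{-1}\log\rho$. The digamma approximation of the mean wait in \cite{kpx} is, in steady state,
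\[
w_\psi=\frac{\psi(b)-\psi(a)}{\theta},
\]
where $\psi$ is the digamma function.

\subsection{The Transient Mean and Variance of the Waiting Time}

We define the digamma and trigamma functions of a service distribution by
\[
\Psi_G(c)=\E[\log Y_*]=\int_0^\infty\Big(e^{-s}-\E[e^{-s\xi}]^c\Big)\frac{ds}{s},\qquad
\Psi^{(1)}_G(c)=\Var[\log Y_*].
\]
The integral is Frullani's formula. By Lemma \ref{lem:mom}, exponential service gives back $\psi(a)$ and the trigamma value $\psi^{(1)}(a)$. Since $Y_*\ge Ve^{-\theta A}$, with $A$ as in the proof of that lemma, $\log Y_*$ has moments of all orders, and each grows at most polynomially in $c$.

\begin{theorem}\label{thm:wait}
Let $G\in\G$ and $\lambda(t)=\rho(t)\mu c$. Suppose that $\rho(\cdot)$ is bounded, positive, independent of $c$, and equal to a constant $\rho$ for $t\le0$, and that $\rho_*=\inf_tb(t)/a>1$. Write $\doteq$ for equality up to an additive error of at most $e^{-cI(\rho_*)+o(c)}$. Then for each fixed $t\ge0$,
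\begin{align*}
\E[W(t)]&\doteq\frac{\log b(t)-\Psi_G(c)}{\theta},&\Var[W(t)]&\doteq\frac{\Psi^{(1)}_G(c)}{\theta^2},\\
\E[Q(t)]&\doteq c+b(t)-a,&\Var[Q(t)]&\doteq\Var[X(t)]\doteq b(t)-a+az .
\end{align*}
\end{theorem}
\begin{proof}
Let $I=I(\rho_*)\le I(\rho)$ and $R=e^{\varepsilon c}$, and put $W_*=\theta^{-1}\log(b(t)/Y_*)$. By Theorem \ref{thm:main} and Equation \eqref{eq:hit} at level $\rho_*a$, the queue can be coupled to agree with a stationary free process on $[0,t+R]$, except with probability $e^{-cI+2\varepsilon c}$ for large $c$. By Lemma \ref{lem:rep}(iii),
\begin{equation}\label{eq:cdf}
|\PP(W(t)>x)-\PP(W_*>x)|\le e^{-cI+2\varepsilon c}\qquad\text{for }0\le x\le R .
\end{equation}

For larger $x$ we claim that both probabilities are at most
\begin{equation}\label{eq:tail}
b(t)e^{-\theta x/2}+H(x/2).
\end{equation}
If $W(t)>x$, then either some customer who arrived by $t$ has patience lasting beyond $t+x/2$, or the residual time of server 1 at $t+x/2$ exceeds $x/2$. If $W_*>x$, then either $V<b(t)e^{-\theta x/2}$ or $A>x/2$. This proves the claim.

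For the negative part of $W_*$, let $s$ be the maximizer in \eqref{eq:I} at load $\rho_*$. Then
\begin{equation}\label{eq:neg}
\E\big[((Y_*-\rho_*a)^+)^n\big]\le n!\,s^{-n}\,\E\big[e^{s(Y_*-\rho_*a)}\big]=n!\,s^{-n}e^{-cI},
\end{equation}
and $(-W_*)^+\le(Y_*-\rho_*a)^+/(\theta\rho_*a)$. Integrate \eqref{eq:cdf} over $[0,R]$ and \eqref{eq:tail} over $(R,\infty)$ against $nx^{n-1}dx$. Use \eqref{eq:H} with $p$ large, and then let $\varepsilon\downarrow0$. We obtain $\E[W(t)^n]\doteq\E[W_*^n]$ for every $n$, which proves the first line.

By Lemma \ref{lem:rep}(ii), the first two conditional moments of $Q(t)$ and $X(t)$ given $Z(t)$ are bounded by $Cc^2$. The coupling lets us compute them with $c$ busy servers and a Poisson number of waiting customers with mean $(b(t)-Y_*)^+$. Equation \eqref{eq:neg} removes the positive part, and Lemma \ref{lem:mom} gives the second line.
\end{proof}

The fluid waiting time at $t$ is $\theta^{-1}\log(b(t)/a)$. So, up to an exponentially small error, neither the bias of the fluid waiting time nor the variance of the wait depends on time or on the arrival rate. From now on the arrival rate is constant, so $\rho_*=\rho$.

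\subsection{The Mean Number of Overlaps}

Substituting Theorem \ref{thm:wait} into Equation \eqref{eq:EO} gives the following formula.

\begin{corollary}\label{cor:mean}
For $G\in\G$ and $\rho>1$, the steady state mean number of overlaps satisfies
\[
\E[O]\doteq c\phi+\frac\lambda\theta\big(\log a-\Psi_G(c)\big).
\]
\end{corollary}

Because the error is exponentially small, we can expand $\E[O]$ to every order in $1/c$. The next result shows that each order introduces exactly one new feature of the service distribution.

\begin{proposition}\label{prop:exp}
For $G\in\G$, $\rho>1$ and every $k\ge0$,
\[
\E[O]=c\phi+\sum_{j=1}^k\beta_j\,c^{1-j}+O(c^{-k}).
\]
Here $\beta_1=\rho z/2$, and in general
\begin{equation}\label{eq:beta}
\beta_j=\frac{(-1)^{j-1}j!\,\rho}{(j+1)\,m^{j-1}}\prod_{i=1}^j\frac1{1-g_i}+\Theta_j(g_1,\dots,g_{j-1}),
\end{equation}
where the function $\Theta_j$ depends only on $m$ and $\rho$. Moreover,
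\begin{equation}\label{eq:first}
\E[W]=w+\frac{z}{2\mu c}+O(c^{-2}),\qquad\Var[W]=\frac{z}{\theta\mu c}+O(c^{-2}).
\end{equation}
\end{proposition}
\begin{proof}
Let $\omega=Y_*/a-1$, and let $\kappa_n$ be the $n$th cumulant of $\xi/m$. The moment-cumulant formula gives
\[
\E[\omega^n]=\sum_{\mathcal P}\ \prod_{B\in\mathcal P}\kappa_{|B|}\,c^{1-|B|},
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$ without singletons. In particular, $\E[\omega^{2k+2}]=O(c^{-k-1})$.

On $\{\omega\ge-1/2\}$, the function $\log(1+\omega)$ differs from its Taylor polynomial of degree $2k+1$ by at most $C\omega^{2k+2}$. The complementary event is exponentially unlikely by Chernoff's bound. By the Cauchy-Schwarz inequality, it contributes an exponentially small amount to the means of both the logarithm and the polynomial. Therefore
\[
\Psi_G(c)-\log a=\E[\log(1+\omega)]=\sum_{j=1}^k\alpha_jc^{-j}+O(c^{-k-1}).
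\]
The coefficient $\alpha_j$ collects the partitions with $\sum_B(|B|-1)=j$. Their blocks have size at most $j+1$, and size $j+1$ occurs only for the partition with a single block. Thus $\alpha_j$ equals $(-1)^j\kappa_{j+1}/(j+1)$ plus a polynomial in $\kappa_2,\dots,\kappa_j$.

By Lemma \ref{lem:mom}, the cumulants $\kappa_2,\dots,\kappa_j$ are determined by $m$ and $g_1,\dots,g_{j-1}$. The same is true of $\kappa_{j+1}-j!\,m^{-j}\prod_{i\le j}(1-g_i)^{-1}$. Corollary \ref{cor:mean} gives $\beta_j=-\rho m\alpha_j$, which proves \eqref{eq:beta}.

Finally, $\alpha_1=-\kappa_2/2=-z/(2m)$. The same Taylor argument applied to $\log^2(1+\omega)$ gives $\Psi_G^{(1)}(c)=z/a+O(c^{-2})$. Theorem \ref{thm:wait} now yields \eqref{eq:first}.
\end{proof}

The first coefficient already settles the comparison between the two approximations of \cite{kpx} in overloaded steady state.

\begin{corollary}\label{cor:lower}
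Let $\rho>1$ and $z_0=(1-e^{-\theta/\mu})^{-1}-\mu/\theta$. For every $G\in\G$,
\[
\lim_{c\to\infty}\big(\E[O]-c\phi\big)=\frac{\rho z}{2}>\frac{\rho z_0}{2}>\frac\rho4 .
\]
Every limit above $\rho z_0/2$ is attained by a gamma service distribution. Furthermore,
\[
\lim_{c\to\infty}\frac{\E[W]-w_\psi}{\E[W]-w}=1-\frac{1-1/\rho}{z}\in(-1,1).
\]
\end{corollary}
\begin{proof}
Jensen's inequality gives $g_1>e^{-\theta/\mu}$, so $z>z_0$. Also $z_0-\frac12=\frac12\coth\frac{1}{2m}-m>0$. For the gamma distribution with shape $r$ we have $g_1=(1+1/(rm))^{-r}$, which takes every value in $(e^{-\theta/\mu},1)$. The expansion $\psi(x)=\log x-1/(2x)+O(x^{-2})$ gives $w_\psi=w+(1-1/\rho)/(2\mu c)+O(c^{-2})$. The last limit follows from \eqref{eq:first}, and it lies in $(-1,1)$ because $z>1/2$.
\end{proof}

\begin{remark}(Erlang-A system): For exponential service, $I(\rho)=m(\rho-1-\log\rho)$ and
\[
\E[W]\doteq\frac{\log b-\psi(a)}{\theta},\qquad\Var[W]\doteq\frac{\psi^{(1)}(a)}{\theta^2}.
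\]
In this case the steady state results can also be read from the classical formulas in \cite{baccelli,zeltyn}. The approximation $w_\psi$ improves on the fluid error by exactly the factor $\rho$ in the limit, and its own error is asymptotic to $1/(2\lambda)$. Replacing $\psi(b)$ by $\log b$ makes the error exponentially small.
\end{remark}

\begin{remark}(Non-exponential service): No other $G\in\G$ makes the formula $\theta^{-1}(\log b-\psi(a))$ accurate to all orders in $1/c$. Indeed, Equation \eqref{eq:beta} would force every $g_j$ to take its value for exponential service, and these moments determine the distribution of $e^{-\theta S}$.
\end{remark}

\subsection{Lower Bounds for All Approximations}

The function $\Psi_G$ uses the whole service distribution, whereas a practical formula uses only a few numbers. We now find the cost of that restriction.

Call a map $\Phi:\G\to\mathbb{R}^k$ a \emph{summary of size $k$} if $\Phi(G_n)\to\Phi(G)$ whenever the densities of $G_n$ converge uniformly to that of $G$ and agree with it outside a fixed bounded interval. Moments, values of the Laplace transform, probabilities of fixed sets, and continuous functions of these all qualify. The summary may depend on $\mu$, $\theta$ and $\rho$, but not on $c$. An approximation based on $\Phi$ is any sequence of functions $F_c(\Phi(G))$, with no regularity required of $F_c$. The formulas of \cite{kpx} have $k=0$, and two-moment formulas have $k=1$. Our use of the Borsuk-Ulam theorem below is borrowed from the theory of nonlinear widths \cite{devore}.

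\begin{theorem}\label{thm:width}
Fix $\mu,\theta>0$, $\rho>1$ and $k\ge0$. Write $\E_G$ for steady state expectation under the service distribution $G$.
\begin{itemize}
\item[(i)] The summary $(g_1,\dots,g_k)$ gives an approximation of $\E_G[O]$ with error $O(c^{-k})$ for every $G\in\G$.
\item[(ii)] For every summary $\Phi$ of size $k$, there are $G^+,G^-\in\G$, independent of $c$, with $\Phi(G^+)=\Phi(G^-)$ and
\[
\liminf_{c\to\infty}\ c^k\,\big|\E_{G^+}[O]-\E_{G^-}[O]\big|>0 .
\]
Hence no approximation based on $\Phi$ has error $o(c^{-k})$ for every $G\in\G$.
\item[(iii)] For every $n$, some $G\in\G$ has the same first $n$ moments as the exponential distribution, while its mean number of overlaps differs from that of the Erlang-A queue by an amount with a nonzero limit. The ratio of the two waiting time variances has a limit different from one.
\end{itemize}
\end{theorem}
\begin{proof}
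Part (i) is Proposition \ref{prop:exp}.

For part (ii), the functions $1,x,e^{-\theta x},\dots,e^{-(k+1)\theta x}$ are linearly independent on $[0,1]$. Inverting their Gram matrix, we find bounded functions $f_1,\dots,f_{k+1}$, supported on $[0,1]$, such that
\[
\int f_i(x)\,dx=\int xf_i(x)\,dx=0,\qquad\int e^{-j\theta x}f_i(x)\,dx=\mathbf{1}\{i=j\}\quad(1\le j\le k+1).
\]
For $u$ on a sufficiently small sphere about the origin of $\mathbb{R}^{k+1}$, the function
\[
\mu e^{-\mu x}+\sum_{i=1}^{k+1}u_if_i(x)
\]
is the density of some $G_u\in\G$. It satisfies $g_j(G_u)=\mu/(\mu+j\theta)+u_j$ for $j\le k+1$.

The map $u\mapsto\Phi(G_u)$ from this sphere to $\mathbb{R}^k$ is continuous. By the Borsuk-Ulam theorem, $\Phi(G_u)=\Phi(G_{-u})$ for some $u$. Put $G^\pm=G_{\pm u}$, and let $j\le k+1$ be the first index with $u_j\ne0$. The two distributions share $g_1,\dots,g_{j-1}$ and differ in $g_j$. By \eqref{eq:beta}, they share $\beta_1,\dots,\beta_{j-1}$ and differ in $\beta_j$. So $\E_{G^+}[O]-\E_{G^-}[O]$ is asymptotic to a nonzero multiple of $c^{1-j}$, and $1-j\ge-k$. An approximation based on $\Phi$ returns the same value for both distributions, so for each $c$ it misses one of them by at least half of this difference.

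For part (iii), choose in the same way a bounded function $f$ on $[0,1]$ that is orthogonal to $1,x,\dots,x^{n+1}$ but not to $e^{-\theta x}$. Adding a small multiple of $f$ to the exponential density preserves the first $n$ moments and changes $z$. The claims follow from Corollary \ref{cor:lower} and Equation \eqref{eq:first}.
\end{proof}

Thus the bounded error of the fluid overlap formula is of the best possible order among formulas that use finitely many moments of the service time. A single value of the Laplace transform does better than any such formula.

\subsection{Numerical Experiments}

We ran no new simulations. Instead, Table \ref{tab} compares our formulas with the simulations in \cite[Table 1]{he}, for $c=100$, $\lambda=120$, $\mu=1$ and Erlang service with two phases. Here $g_1=(1+\theta/2)^{-2}$. The shot noise entries are the displayed terms of Equation \eqref{eq:first} and the formula $\Var[X]\doteq b-a+az$.

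\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
 & & $1/\theta=1$ & $1/\theta=5$ & $1/\theta=10$\\
\midrule
$\E[W]$ & fluid & 0.1823 & 0.9116 & 1.823\\
 & digamma \cite{kpx} & 0.1832 & 0.9124 & 1.824\\
 & shot noise & 0.1863 & 0.9154 & 1.827\\
 & simulation \cite{he} & 0.1869 & 0.9152 & 1.827\\
\midrule
$\Var[W]$ & two-moment \cite{he} & 0.00750 & 0.03750 & 0.07500\\
 & shot noise & 0.00800 & 0.03810 & 0.07561\\
 & simulation \cite{he} & 0.00780 & 0.03812 & 0.07567\\
\midrule
$\Var[X]$ & two-moment \cite{he} & 95.0 & 475.0 & 950.0\\
 & shot noise & 100.0 & 481.0 & 956.1\\
 & simulation \cite{he} & 97.1 & 481.0 & 956.4\\
\bottomrule
\end{tabular}
\caption{The $M/E_2/100+M$ queue at load $1.2$ (Analytical vs.\ Simulation).}
\label{tab}
\end{table}

In the last two columns, all six shot noise values lie within the 95\% confidence intervals reported in \cite{he}. In the first column, the barrier $b$ is only about $2.2$ standard deviations above the mean of $Y_*$. Idle periods are then not negligible, and the remainder term is visible.

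\section{Conclusion}\label{sec:conc}

In this paper, we showed that the overloaded $M/G/c+M$ queue, for service distributions with a density and finite moments of all orders, is exponentially close to a system of independent servers that drive a shot noise. This gives the digamma and trigamma approximations a counterpart for each such distribution and identifies the exponent of the probability of no wait. It also shows that each additional order of accuracy in the mean number of overlaps costs one more continuous statistic of the service distribution.

Several questions remain. We proved that the exponent $I(\rho)$ is sharp in total variation, but we did not show that it is sharp for the errors in the moments. Our proof of the exponent uses all moments of the service time, and it would be interesting to know whether power tails change it. The variance of the number of overlaps also requires the joint law of $Q$ and $W$, which we did not compute. Finally, the linear dynamics of $Y$ depend on Poisson arrivals and exponential patience, and the barrier is no longer rarely reached at critical load. Those settings will need different ideas.

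\end{document}
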